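\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbf C}
\newcommand{\Hm}{\mathbf H}
\newcommand{\OT}{\mathrm{OT}_\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sR}{\mathsf R}
\newcommand{\sK}{\mathsf K}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
\textbf{\Large Differentiating through Sinkhorn's Algorithm without a Spectral Gap}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Derivatives of entropic optimal transport are computed either by unrolling Sinkhorn's algorithm or by solving a linear system for the dual potentials. Existing general guarantees depend on a spectral gap that can be exponentially small in $1/\epsilon$. We prove bounds that use no gap, for every finite cost matrix $\C$ and all positive weights, in exact arithmetic. Up to factors polynomial in $1+\osc(\C)/\epsilon$ and $\log k$, the $m$-th derivative of the normalized loss, unrolled through $k$ iterations, has error at most $n^m/k$. Here $n$ is at most the size of the smaller point cloud, and is $O(\epsilon^{-d/2})$ for the squared distance on a bounded subset of $\mathbb R^d$. For $m=1,2$ the bound improves to $\min(n,\sqrt k)^m/k$, so the unrolled gradient converges at a dimension-free rate. An example with a general cost matrix and nonuniform weights shows that these two rates are optimal up to logarithms. We also bound the error of the early-stopped, truncated-SVD Hessian independently of the condition number. The proof shows that the whole Sinkhorn trajectory is stable under complex perturbations of the cost. It rests on an $O(1/k)$ bound for the largest relative marginal error that is independent of the sizes and the weights.
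\end{abstract}

\section{Introduction}

Entropic optimal transport (EOT) is often one component of a larger optimization problem. This is the case in shuffled regression and point cloud registration \cite{LLTY}, in generative modeling \cite{GPC}, and in networks with a matching layer \cite{Eis}. One is given probability weights $\mu\in\mathbb R_{>0}^M$, $\nu\in\mathbb R_{>0}^N$ and a cost matrix $\C\in\mathbb R^{M\times N}$ that depends on a parameter. The task is to differentiate the loss
\[
\OT(\C,\mu,\nu)=\min_{\Pi\ge0,\ \Pi\mathbf 1=\mu,\ \Pi^\top\mathbf 1=\nu}\ \langle \C,\Pi\rangle+\epsilon\,\KL(\Pi\,\|\,\mu\otimes\nu),
\]
or its minimizer $\Pi^*$. In practice, $k$ iterations of Sinkhorn's algorithm \cite{Cut} produce approximations $L_k$ and $\Pi_k$. One then either differentiates through these iterations, which is called unrolling, or inserts $\Pi_k$ into an analytical formula.

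Li, Lu, Tao and Ye \cite{LLTY} derived such a formula for the Hessian. It contains the pseudo-inverse of
\begin{equation}\label{eq:H}
\Hm=\begin{bmatrix}\operatorname{diag}(\Pi\mathbf 1)&\Pi\\ \Pi^\top&\operatorname{diag}(\Pi^\top\mathbf 1)\end{bmatrix}.
\end{equation}
They showed that the condition number of $\Hm$ can be exponential in $1/\epsilon$, and they found numerically that a truncated singular value decomposition (SVD) gives a stable method. The same small eigenvalues determine the asymptotic rate of unrolling. The available general estimates therefore ask for exponentially many iterations before the Hessian, or the Jacobian of the coupling, can be trusted. By contrast, polynomially many iterations suffice for the loss itself \cite{DGK}.

We show that the condition number can be removed from these estimates. It is replaced by the scaled range $\Lambda=1+(\max\C-\min\C)/\epsilon$ and by an effective number of points $n\le\min(M,N)$, defined in \eqref{eq:n}.

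The key is to run the algorithm with complex costs. We prove that $L_k$ and $\Pi_k$ stay holomorphic and bounded when each entry of $\C$ is moved by at most a constant times
\[
\frac{\epsilon}{\Lambda^3\log(k+1)\,\min(n,\sqrt k)} .
\]
Convergence for real costs then carries over to derivatives of every order.

Our contributions are the following. All of them concern exact arithmetic.
\begin{itemize}
\item \emph{Rates for unrolled differentiation.} For all costs and positive weights, and up to powers of $\Lambda$ and $\log k$, the $m$-th derivative of $L_k/\epsilon$ with respect to $\C/\epsilon$ has error at most $n^m/k$. The gradient has error at most $\min(n,\sqrt k)/k$. The Hessian and the Jacobian of the coupling have error at most $\min(n^2/k,1)$ (Theorem~\ref{thm:main}). In the worst case over costs and weights, these last three rates are optimal up to logarithms (Theorem~\ref{thm:lower}).

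\item \emph{Uniform convergence of the marginals.} After $k$ iterations, the logarithm of the ratio of any computed marginal entry to its target is $O(\Lambda^3/k)$, with an absolute constant (Theorem~\ref{thm:sup}).

\item \emph{A guarantee for the analytical Hessian.} With marginal error $\delta$ and relative truncation level $\alpha$, the method of \cite{LLTY} has error $O(n^2(\delta+\beta\alpha)/\epsilon)$. The factor $\beta$ equals $4$ for uniform marginals of equal size. The same bound covers ridge regularization and $\alpha^{-1/2}$ conjugate gradient steps (Theorem~\ref{thm:svd}).
\end{itemize}

\subsection{Outline}
Section~\ref{sec:back} fixes the algorithm and the two parameters. Section~\ref{sec:diff} discusses earlier work and derives the error bounds from the stability analysis of Section~\ref{sec:stab}. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:app} applies the results to shuffled regression.

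\section{Entropic Loss and Sinkhorn Algorithm}\label{sec:back}

We write $\lesssim$ and $O(\cdot)$ for bounds with absolute constants, and $\osc$ for maximum minus minimum. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a matrix are entrywise, as are products and exponentials of matrices in the iteration. A function of the row $i$ or of the column $j$ is also regarded as a function of $(i,j)$.

\subsection{Sinkhorn algorithm}
Starting from $g_0=0$, the iteration is
\[
f_t(i)=-\epsilon\log\sum_j\nu_je^{(g_t(j)-C_{ij})/\epsilon},\qquad
g_{t+1}(j)=-\epsilon\log\sum_i\mu_ie^{(f_t(i)-C_{ij})/\epsilon}.
\]
Its outputs are
\[
\Pi_t=e^{(f_t+g_t-\C)/\epsilon}\mu\otimes\nu,\qquad L_t=\langle f_t,\mu\rangle+\langle g_t,\nu\rangle .
\]
The row marginal of $\Pi_t$ is $\mu$. We write its column marginal as $\nu e^{z_t}$, so that $z_t=(g_t-g_{t+1})/\epsilon$, and set $\zeta_t=\|z_t\|_\infty$. A fixed warm start is covered by replacing $\C$ with $\C-g_0$.

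\emph{By rescaling the cost, we take $\epsilon=1$ in all proofs and in the rest of this subsection.} The iteration is alternating maximization of
\[
\mathcal D(f,g)=\langle f,\mu\rangle+\langle g,\nu\rangle-\langle e^{f+g-\C},\mu\otimes\nu\rangle+1,
\]
whose maximum is $\OT$. Let $\sR_t$ and $\sK_t$ be the conditional expectations under $\Pi_t$ given the row and given the column, respectively.

The map $g_t\mapsto g_{t+1}$ is nonexpansive in $\|\cdot\|_\infty$, and its values have oscillation at most $\Lambda$. Comparing with a fixed point $g^*$ normalized by $\|g^*\|_\infty\le\Lambda/2$ gives
\begin{equation}\label{eq:basic}
\|g_t-g^*\|_\infty\le\frac\Lambda2,\qquad \|g_t-g_s\|_\infty\le\Lambda,\qquad
\sR_t\varphi\le e^{2\Lambda}\langle\varphi,\nu\rangle
\end{equation}
for every nonnegative function $\varphi$ of the column.

The matrix $\Pi_t'=e^{-z_t}\Pi_t$ has column marginal $\nu$. Its conditional expectations are $\sR_{t+1}$ and $\sK_t$. Since $\Pi_t$ and $\Pi_{t+1}$ have the same row sums,
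\begin{equation}\label{eq:markov}
\Pi_{t+1}=(\sR_{t+1}e^{z_t})\,\Pi_t',\qquad e^{z_{t+1}}=\sK_t\sR_{t+1}e^{z_t}.
\end{equation}
The Markov operator $\sK_t\sR_{t+1}$ preserves $\nu$. Hence $\max z_t$, $-\min z_t$ and $\delta_t:=\|\nu e^{z_t}-\nu\|_1$ are nonincreasing.

We will use the following known type of estimate \cite{DGK,GN}: for $k\ge1$,
\begin{equation}\label{eq:real}
\OT-L_k=\KL(\Pi^*\|\Pi_k)\le\frac{\Lambda^2}{2k},\qquad \delta_k\le\frac{2\Lambda}k .
\end{equation}
To recall why, concavity and \eqref{eq:basic} give $\OT-L_t\le\Lambda\delta_t/2$, while
\begin{equation}\label{eq:gain}
L_{t+1}-L_t\ge\KL(\nu\|\nu e^{z_t})\ge\delta_t^2/2 .
\end{equation}
So $1/(\OT-L_t)$ grows by at least $2/\Lambda^2$ per step, which is the first bound. Summing \eqref{eq:gain} over $k/2\le t\le k$ gives the second.

\subsection{The effective number of points}
For a positive matrix $P$, define
\begin{equation}\label{eq:n}
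\mathfrak n(P)=\sup_{\beta\in\mathbb R^N_{>0}}\ \sum_j\max_i\frac{P_{ij}\beta_j}{\sum_{l}P_{il}\beta_l},\qquad n=\mathfrak n(e^{-\C/\epsilon}).
\end{equation}
The sum is the Shtarkov sum \cite{Sht} of the normalized rows. It measures how many of them can be told apart. Row and column scalings do not change $\mathfrak n$. Multiplying the entries by factors in $[1/a,a]$ changes it by a factor of at most $a^2$.

\begin{proposition}\label{prop:n}
We have $1\le n\le\min(M,N)$. If $C_{ij}=|y_i-y_j^*|^2$ and all points lie in a ball of radius $R$ in $\mathbb R^d$, then $n\le e^2(1+4R/\sqrt\epsilon)^d$.
\end{proposition}

\begin{proof}
The first claim is immediate. For the second we use Minty's change of variables, as in \cite{CPT}. Let $B$ be the row-normalized matrix in \eqref{eq:n}, let $i(j)$ maximize $B_{ij}$, and put $s_j=y_{i(j)}+y_j^*$. For $i=i(j)$ and $i'=i(j')$,
\[
\log\frac{B_{ij}}{B_{i'j}}+\log\frac{B_{i'j'}}{B_{ij'}}=2(y_i-y_{i'})\cdot(y_j^*-y_{j'}^*)\le\tfrac12|s_j-s_{j'}|^2 .
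\]
Both logarithms are nonnegative. The points $s_j$ are covered by $(1+4R)^d$ unit balls. If $s_j$ and $s_{j'}$ share a ball, then $\max_iB_{ij}\le e^2B_{i'j}$. Fixing $j'$ and summing over $j$ shows that each ball contributes at most $e^2$.
\end{proof}

\section{Differentiation of the Computed Loss}\label{sec:diff}

For a matrix $h$, let $\partial_h^m$ denote the $m$-th derivative at $\theta=0$ along $\C+\theta h$. Mixed derivatives follow by polarization, and derivatives in data or parameters by the chain rule.

\subsection{Previous results on the accuracy of the derivatives}
Pauwels and Vaiter \cite{PV} proved that the derivatives of the Sinkhorn iterates converge at a locally uniform linear rate. Their rate is tied to the contraction of the linearized iteration, and so to the spectral gap of $\Hm$. Ablin, Peyr\'e and Moreau \cite{APM} compared unrolled, analytical and implicit gradients under curvature assumptions on the inner problem. Contraction rates polynomial in $\epsilon$ are known under regularity assumptions on a marginal \cite{CDV}, but they fail for general point clouds \cite{LLTY}. The sublinear rates in \cite{DGK,GN,Wang} concern the iterates and not their derivatives.

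For implicit differentiation \cite{Luise}, the error bounds of \cite{Eis} involve the smallest entry of the coupling and the inverse of the linear system. The conjugate gradient bound used in \cite{Flash} involves the condition number of a damped Schur complement. Mordant and Xu \cite{MX} observed that a spectral gap estimate is too crude for a related question, the limit of the Sinkhorn metric at a fixed finite measure.

Two ideas from other areas enter below. Weighted least squares projections admit bounds that are independent of the weights \cite{Stewart}, with polynomial constants for networks \cite{Vav}. Lemma~\ref{lem:res} is a version of this fact with $n$ in place of the number of nodes. Also, the scale $\sqrt k$ reflects the cancellation that makes reversible Markov chains diffusive \cite{NPSS}. The difficulty here is that Sinkhorn's iteration is nonlinear, and its weights may still be changing after exponentially many steps.

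\subsection{Unrolled derivatives}

\begin{theorem}[\textbf{Convergence of all derivatives}]\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\C$, $\epsilon>0$ and the positive probability weights $\mu,\nu$ be arbitrary. Let $k,m\ge1$, let $h$ be real with $\|h\|_\infty\le1$, and set $\Gamma_k=c_0\Lambda^3\log^2(k+1)$. Then
\begin{align}
|\partial_h^m(L_k-\OT)|&\le m!\,\epsilon^{1-m}\,\Lambda^2\,\Gamma_k^m\,\frac{n^m}{k},\label{eq:mainL}\\
\|\partial_h^m(\Pi_k-\Pi^*)\|_1&\le m!\,\epsilon^{-m}\,\Lambda\,\Gamma_k^m\,\frac{n^{m+1}}{k}.\label{eq:mainP}
\end{align}
For $m\le2$ in \eqref{eq:mainL}, and for $m=1$ in \eqref{eq:mainP}, one may replace $n$ by $\min(n,\sqrt k)$. In particular,
\[
|\partial_h(L_k-\OT)|\lesssim\Lambda^5\log^2(k+1)/\sqrt k .
\]
\end{theorem}

The proof uses Proposition~\ref{prop:static} and Theorem~\ref{thm:hol}, which are established independently in Section~\ref{sec:stab}. It also uses two standard facts.

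First, let $\varphi$ be holomorphic on $|\theta|<r$. Suppose that $|\varphi|\le a$ on the real diameter and $|\varphi|\le ae^{\ell}$ on the disc, where $\ell\ge1$. In either half-disc, the harmonic measure of the arc at $\theta$ is at most $2|\theta|/r$. The two-constants theorem \cite{Ran} gives $|\varphi|\le ea$ for $|\theta|\le r/(2\ell)$, and hence
\begin{equation}\label{eq:two}
|\varphi^{(m)}(0)|\le e\,a\,m!\,(2\ell/r)^m .
\end{equation}
By duality, the same holds for values in a normed space.

Second, differentiating the marginal constraints with $\epsilon=1$ gives $\partial_h\Pi^*=e_h\Pi^*$. Here $-e_h$ is the residual of the orthogonal projection of $h$, in $L^2(\Pi^*)$, onto sums of a row function and a column function. Since $\partial_h\OT=\langle h,\Pi^*\rangle$, we get
\begin{equation}\label{eq:second}
\partial_h^2\OT=-\langle e_h^2,\Pi^*\rangle\in[-1,0],\qquad\|\partial_h\Pi^*\|_1\le1 .
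\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Regard all quantities as functions of $\theta$ along $\C+\theta h$. For real $|\theta|\le1$, the parameters $\Lambda$ and $n$ change by bounded factors. The matrix $\Pi_k$ is the optimal coupling for its own marginals. So \eqref{eq:real}, Pinsker's inequality and \eqref{eq:marg} with $m=1$ give
\begin{equation}\label{eq:zero}
|L_k-\OT|\lesssim\Lambda^2/k,\qquad\|\Pi_k-\Pi^*\|_1\lesssim\Lambda\min(n,\sqrt k)/k .
\end{equation}
Put $q=\Lambda^3\log(k+1)$. By Proposition~\ref{prop:static} and Theorem~\ref{thm:hol}, the functions $L_k,\OT,\Pi_k,\Pi^*$ are holomorphic on a disc of radius $r\asymp1/(qn)$. On this disc they differ from their values at $0$ by $O(1)$. Apply \eqref{eq:two} to the two differences, with $a\asymp\Lambda^2/k$ and $a\asymp\Lambda n/k$, respectively, and with $\ell\lesssim\log(k+1)$. This proves \eqref{eq:mainL} and \eqref{eq:mainP}.

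The functions $L_k$ and $\Pi_k$ are also holomorphic, with variation $O(1)$, on a disc of radius $r\asymp1/(q\sqrt k)$. The limits need not be, so we consider
\[
L_k(\theta)-\OT(0)-\theta\,\OT'(0)\qquad\text{and}\qquad\Pi_k(\theta)-\Pi^*(0).
\]
By \eqref{eq:second} and \eqref{eq:zero}, on the real diameter these are $O(\Lambda^2/k)$ and $O(\Lambda/\sqrt k)$. Now \eqref{eq:two} gives the stated bounds with $\sqrt k$ in place of $n$. The omitted terms $\OT''(0)$ and $\partial_h\Pi^*$ have size at most $1$, and are absorbed by increasing $c_0$.
\end{proof}

\subsection{The analytical Hessian with truncated SVD}
Let $\widehat\Pi$ be a positive diagonal scaling of $e^{-\C/\epsilon}$ of total mass one, such as an early-stopped Sinkhorn coupling. Let $\widehat\mu,\widehat\nu$ be its marginals, and set
\[
\delta=\|\widehat\mu-\mu\|_1+\|\widehat\nu-\nu\|_1,\qquad\beta=(M+N)(\max\widehat\mu+\max\widehat\nu).
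\]
Form $\Hm$ in \eqref{eq:H} from $\widehat\Pi$, and let $\lambda_1$ be its largest eigenvalue. Let $\mathbf b$ list the row and column sums of $h\widehat\Pi$. In the direction $h$, the Hessian formula of \cite{LLTY} reads $\epsilon^{-1}(\mathbf b^\top\Hm^\dagger\mathbf b-\langle h^2,\widehat\Pi\rangle)$.

\begin{theorem}[\textbf{Error of the regularized Hessian}]\label{thm:svd}
Let $h$ be real with $\|h\|_\infty\le1$, and let $0<\alpha<1$. Compute $\widehat{\mathbf x}$ from $\Hm\mathbf x=\mathbf b$ in one of three ways: discard the eigenvalues at most $\alpha\lambda_1$; add the ridge $\alpha\lambda_1I$; or take $\lceil\alpha^{-1/2}\rceil$ conjugate gradient steps from zero. Then
\[
\Big|\epsilon^{-1}\big(\mathbf b^\top\widehat{\mathbf x}-\langle h^2,\widehat\Pi\rangle\big)-\partial_h^2\OT(\C,\mu,\nu)\Big|\lesssim\frac{n^2}{\epsilon}\,(\delta+\beta\alpha).
\]
\end{theorem}

\begin{proof}
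With $\mathbf x=\Hm^\dagger\mathbf b$ in place of $\widehat{\mathbf x}$, the formula equals $\partial_h^2\OT(\C,\widehat\mu,\widehat\nu)$ by \eqref{eq:second}. By \eqref{eq:marg}, this is within $O(n^2\delta)$ of the target.

Lemma~\ref{lem:res} supplies a solution of $\Hm\mathbf x=\mathbf b$ with entries $O(n)$. The solution of least norm therefore satisfies $\|\mathbf x\|_2^2\lesssim(M+N)n^2$. For truncation and ridge, an eigenvalue $\lambda$ contributes to $\mathbf b^\top(\mathbf x-\widehat{\mathbf x})$ with weight $\lambda\mathbf 1_{\lambda\le\alpha\lambda_1}$ and $\lambda\alpha\lambda_1/(\lambda+\alpha\lambda_1)$, respectively. Hence
\[
0\le\mathbf b^\top(\mathbf x-\widehat{\mathbf x})\le\alpha\lambda_1\|\mathbf x\|_2^2 .
\]
After $s$ conjugate gradient steps, this error is the minimum of $\mathbf x^\top\Hm p(\Hm)^2\mathbf x$ over polynomials of degree at most $s$ with $p(0)=1$. Choose $p(\lambda_1u^2)=\pm T_{2s+1}(u)/((2s+1)u)$, where $T_{2s+1}$ is the Chebyshev polynomial. This gives the same bound. Finally, $\lambda_1\le\max\widehat\mu+\max\widehat\nu$.
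\end{proof}

\section{Stability Analysis for Complex Costs}\label{sec:stab}

This section proves the estimates used above. In Section~\ref{sec:fixed} we perturb a single coupling while keeping its marginals fixed. In Section~\ref{sec:sup} we show that every entry of $\Pi_t$ changes slowly on a logarithmic scale. The first $k$ iterations then split into $O(\Lambda^3\log(k+1))$ blocks, in each of which the coupling is nearly constant. In Section~\ref{sec:traj} we compare the complex iteration, block by block, with the perturbation of a single coupling.

\subsection{A single positive coupling}\label{sec:fixed}

\begin{lemma}\label{lem:res}
Let $P$ be a positive matrix and let $h,U,V$ be real. If $(U_i-V_j-h_{ij})P_{ij}$ has zero row and column sums, then
\[
\osc V\le32\,\mathfrak n(P)\|h\|_\infty,\qquad\|U-V-h\|_\infty\le34\,\mathfrak n(P)\|h\|_\infty .
\]
\end{lemma}

\begin{proof}
Assume $\|h\|_\infty\le1$. Let $\sR_i$ be the average in row $i$ with weights $P$, and let $D=U-V$. Then $|\sR_iD|\le1$. Fix a level $s\in[\min V,\max V)$ and put $\chi=\mathbf 1_{U>s}-\mathbf 1_{V>s}$. Every row contains an entry with $\chi\ne0$. Since $\chi$ is a row function minus a column function,
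\[
0=\langle\chi(D-h),P\rangle\ge\langle|\chi|(|D|-1),P\rangle .
\]
So some row $i$ has $\sR_i(|\chi||D|)\le\sR_i|\chi|$. Where $\chi\neq0$ we have $|D|\ge|U_i-s|$, and therefore $|U_i-s|\le1$.

If $U_i>s$, then $D_+\le|\chi||D|+1-|\chi|$ in this row, so $\sR_iD_+\le1$. If $U_i\le s$, then $\sR_iD_-\le1$ in the same way. In both cases $\sR_i|D|\le3$ and $\sR_i|V-s|\le4$. Thus row $i$ gives probability at least $1/2$ to $\{|V-s|<8\}$.

Levels spaced by $16$ give disjoint sets of columns. Each set contributes at least $1/2$ to the sum in \eqref{eq:n} with $\beta=\mathbf 1$. This proves the first bound. The second follows from $U_i=\sR_i(V+h)$.
\end{proof}

\begin{proposition}\label{prop:static}
Let $\epsilon=1$, and let $P$ be any positive diagonal scaling of $e^{-\C}$. Let $h$ be complex with $\|h\|_\infty\le1$. On $|\theta|\le1/(544n)$ there are holomorphic row and column functions $a(\theta)$ and $b(\theta)$ such that $Pe^{a+b-\theta h}$ has the marginals of $P$, and
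\[
\|a(\theta)\|_\infty+\|b(\theta)\|_\infty\lesssim n|\theta| .
\]
Moreover, for real $h$, all $m\ge1$ and any two pairs of positive probability weights,
\begin{equation}\label{eq:marg}
|\partial_h^m\OT(\C,\widehat\mu,\widehat\nu)-\partial_h^m\OT(\C,\mu,\nu)|\le m!\,O(n)^m\big(\|\widehat\mu-\mu\|_1+\|\widehat\nu-\nu\|_1\big).
\end{equation}
\end{proposition}

\begin{proof}
Normalize one entry of $b$ to zero. Write $E=a+b-\theta h$ and $r=1/(272n)$. Consider any solution with $|\theta|<r$ and $\|\Im E\|_\infty\le1$. It has three properties.

First, $\Im(Pe^E)=W\Im E$ has zero marginals, where $W=Pe^{\Re E}\sin(\Im E)/\Im E$. Up to factors in $[1/2,2]$, the matrix $W$ is a scaling of $P$. So $\mathfrak n(W)\le4n$, and Lemma~\ref{lem:res} gives $\|\Im E\|_\infty\le1/2$.

Second, $\Re(Pe^E)$ is the scaling of $Pe^{-\Re(\theta h)}\cos(\Im E)$ to fixed positive marginals. Hence $\Re E$ stays in a bounded set.

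Third, the Jacobian of the marginal equations is nonsingular. Indeed, a null vector satisfies $\sum_{ij}P_{ij}e^{E_{ij}}|\dot a_i+\dot b_j|^2=0$, and the coefficients have positive real part.

The solution $E(0)=0$ therefore continues along every radius of $|\theta|<r$. It is holomorphic in this disc, with $|\Im E|\le1/2$. The Borel--Carath\'eodory inequality gives $|E|\le2|\theta|/r$ for $|\theta|\le r/2$. The bounds on $a$ and $b$ follow.

For real $h$ and $\theta$, the functions $a,b$ are the changes of the optimal potentials. Along the segment joining the two pairs of weights, the derivative of $\OT$ is $\langle f^*,\widehat\mu-\mu\rangle+\langle g^*,\widehat\nu-\nu\rangle$. Apply Cauchy's estimate to $a,b$ at each point of the segment and integrate to obtain \eqref{eq:marg}.
\end{proof}

For $P=\Pi^*$, the extensions used in Section~\ref{sec:diff} are $\Pi^*e^{a+b-\theta h}$ and $\OT+\langle a,\mu\rangle+\langle b,\nu\rangle$.

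\subsection{The marginal error in the maximum norm}\label{sec:sup}

Converting \eqref{eq:real} directly into a bound on $\zeta_k$ costs a power of the smallest weight. The next theorem avoids this loss.

\begin{theorem}[\textbf{Uniform relative accuracy}]\label{thm:sup}
There is an absolute constant $c_1$ such that $\zeta_t\le c_1\Lambda^3/(t+1)$ for all $t\ge0$, all costs and all positive probability weights.
\end{theorem}

The idea is that a large value of $z_t$ cannot stay at one column for long, because the potentials are bounded. It also cannot move quickly to other columns without being dissipated.

\begin{proof}
Recall that $\zeta_t\le\Lambda$ is nonincreasing. Fix $0<\zeta\le\Lambda$, and let $I$ be a finite interval of times on which $\zeta<\zeta_t\le2\zeta$. We show that $|I|\lesssim\Lambda^3/\zeta$. Summing over dyadic levels then proves the theorem.

By monotonicity, either $\max z_t>\zeta$ throughout $I$, or $\max(-z_t)>\zeta$ throughout $I$. We treat the first case. For the second, replace $z_t$ by $-z_t$ in the definition of $\varphi_t$ and in Step 3.

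\emph{Step 1: energy inequalities.} Let $\varphi_t=e^{sz_t}$ with $s=8\Lambda/\zeta$. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and put $S_t=\|\varphi_t\|^2$. Since $x\mapsto x^{\pm s}$ is convex, \eqref{eq:markov} gives $\varphi_{t+1}\le\sK_t\sR_{t+1}\varphi_t$. Together with \eqref{eq:basic}, this yields $\max\varphi_{t+1}^2\le e^{2\Lambda}S_t$. After removing the last time from $I$, we therefore have
\begin{equation}\label{eq:S}
e^{14\Lambda}\le S_t\le e^{32\Lambda}\qquad(t\in I).
\end{equation}
For a column function $\psi$, define
\[
\mathcal E_t(\psi)=\langle(\psi-\sR_{t+1}\psi)^2,\Pi_t'\rangle=\min_{a=a(i)}\langle(\psi-a)^2,\Pi_t'\rangle .
\]
Then
\begin{equation}\label{eq:energy}
S_{t+1}\le S_t-\mathcal E_t(\varphi_t),\qquad
\|(\varphi_{t+1}-\psi)_+\|^2\le\|(\varphi_t-\psi)_+\|^2+\mathcal E_t(\psi).
\end{equation}
The first inequality is Pythagoras' theorem in $L^2(\Pi_t')$. For the second, note that
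\[
\varphi_{t+1}-\psi\le\sK_t\big[\sR_{t+1}(\varphi_t-\psi)_+-(\psi-\sR_{t+1}\psi)\big],
\]
and that the two terms in brackets are orthogonal in $L^2(\Pi_t')$. Finally, \eqref{eq:markov} gives $\Pi_{t+1}'\le e^{4\zeta}\Pi_t'$ on $I$. Hence $\mathcal E_{t+1}\le e^{4\zeta}\mathcal E_t$ there.

\emph{Step 2: small dissipation implies little motion.} Cut $I$ into blocks of $T=\lceil1/\zeta\rceil$ times. Group the blocks into windows of $J=3+\lceil4\Lambda/(T\zeta)\rceil$ blocks. Since $1\le T\zeta\le2\Lambda$, we have $J\asymp\Lambda/(T\zeta)$.

Fix a complete window. Let $S$ be the value of $S_t$ at its start, let $\Delta_l$ be the decrease of $S_t$ over its $l$-th block, and let $\Delta=\sum_l\Delta_l$. By \eqref{eq:energy}, block $l$ contains a time $t_l$ with $\mathcal E_{t_l}(\varphi_{t_l})\le\Delta_l/T$. For $t_l\le t<t_{l+1}$ we have $(t-t_l)\zeta\le2$, so $\mathcal E_t(\varphi_{t_l})\le e^8\Delta_l/T$. The second inequality in \eqref{eq:energy} gives
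\[
\|(\varphi_t-\varphi_{t_l})_+\|^2\lesssim\Delta_l\qquad(t_l\le t\le t_{l+1}).
\]
Put $\psi=\varphi_{t_1}$. For $t_1\le t\le t_J$, the triangle inequality gives $\|(\varphi_t-\psi)_+\|\lesssim\sqrt{J\Delta}$, and so
\[
\|\varphi_t-\psi\|^2=S_{t_1}-S_t+2\langle\varphi_t(\varphi_t-\psi),\nu\rangle\lesssim\Delta+\sqrt{SJ\Delta}.
\]
If $\Delta\le\gamma S/J$ for a small absolute constant $\gamma$, it follows that $\|\varphi_t-\psi\|\le\|\psi\|/4$.

\emph{Step 3: every window dissipates.} Suppose that $\Delta\le\gamma S/J$. Let $\omega$ be the probability vector $\psi^2\nu/\|\psi\|^2$. On the set $\{z_t\le\zeta/2\}$ we have $\varphi_t\le e^{4\Lambda}\le e^{-3}\|\psi\|$, by \eqref{eq:S}. Hence
\[
\omega\{z_t\le\zeta/2\}\le(e^{-3}+\tfrac14)^2<\tfrac1{10}.
\]
Since $z_t\ge-2\zeta$, we obtain $\langle z_t,\omega\rangle\ge\zeta/4$. Summing over $t_1\le t<t_J$ gives
\[
\|g_{t_1}-g_{t_J}\|_\infty\ge(J-2)T\zeta/4>\Lambda,
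\]
which contradicts \eqref{eq:basic}.

Every complete window thus multiplies $S_t$ by at most $1-\gamma/J$. By \eqref{eq:S}, there are $O(\Lambda J)$ windows. Therefore $|I|\lesssim\Lambda J^2T\lesssim\Lambda^3/\zeta$.
\end{proof}

\subsection{The whole trajectory}\label{sec:traj}

\begin{theorem}[\textbf{Holomorphic extension of the iterates}]\label{thm:hol}
There is an absolute constant $c_2>0$ such that, for every $k\ge1$, the functions $L_k$ and $\Pi_k$ extend holomorphically to the complex costs $\C+h$ with
\[
\|h\|_\infty<\frac{c_2\,\epsilon}{\Lambda^3\log(k+1)\min(n,\sqrt k)} .
\]
On this set $|L_k(\C+h)-L_k(\C)|\le\epsilon$, and $|\Pi_k(\C+h)|\le e\,\Pi_k(\C)$ entrywise.
\end{theorem}

\begin{proof}
The symbols $f_t,g_t,\Pi_t,\sR_t,\sK_t$ refer to the real cost $\C$. Write the perturbed column potential as $g_t+u_t$. The perturbed row potential is $f_t-\log\sR_te^{u_t-h}$, and
\begin{equation}\label{eq:u}
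u_0=0,\qquad u_{t+1}=u_t-\log\sK_t\Big(\frac{e^{u_t-h}}{\sR_te^{u_t-h}}\Big).
\end{equation}
As a function of two real variables, $|\log s|^2$ has Hessian $2I$ at $s=1$. Fix a disc $\mathbb D$ about $1$, of radius at most $1/4$, on which this Hessian is at least $I$. Fix an absolute constant $\rho>0$ that is small compared with this radius.

We prove by induction that $\|u_t\|_\infty\le2\rho$ for $t\le k$. All logarithms are then taken near $1$, and the theorem follows. Put $q=\Lambda^3\log(k+1)$ and $\lambda=c_3q\ge1$. The large constant $c_3$ is chosen in Step 4, and $c_2$ is chosen after it.

\emph{Step 1: reference couplings.} Suppose first that $n\le\sqrt k$. Divide the times into consecutive blocks, where a block starting at $t_0$ contains $1+\lfloor\rho(t_0+1)/(c_1\Lambda^3)\rfloor$ times. There are $O(q)$ blocks up to time $k$. By Theorem~\ref{thm:sup}, within a block we have $(t-t_0)\zeta_{t_0}\le\rho$. So $v_t:=g_{t_0}-g_t$ satisfies $\|v_t\|_\infty\le\rho$.

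Apply Proposition~\ref{prop:static} to $P=\Pi_{t_0}$. It gives $X=e^{a+b-h}-1$ such that $X\Pi_{t_0}$ has zero marginals and $\|X\|_\infty,\|b\|_\infty\le\eta$, where $\eta\lesssim n\|h\|_\infty$. For $t$ in the block, put
\[
w_t=u_t-b,\qquad X^\circ=X\,\frac{\Pi_{t_0}}{\Pi_t}=X\,\frac{e^{v_t}}{\sR_te^{v_t}} .
\]
If $n>\sqrt k$, use a single block, and set
\[
w_t=u_t,\qquad v_t=0,\qquad X=e^{-h}-1,\qquad X^\circ=0,\qquad\eta=2\|h\|_\infty .
\]
In both cases $\sR_tX^\circ=\sK_tX^\circ=0$. By the choice of $c_2$, we can make $\lambda\eta$ in the first case, and $\lambda\eta\sqrt k$ in the second, smaller than any prescribed absolute constant.

\emph{Step 2: one iteration.} Suppose $\|w_t\|_\infty\le\rho$, and drop the index $t$. Define
\[
\bar w=\log\sR e^w,\quad\bar v=\log\sR e^v,\quad D=e^{w-\bar w}-1,\quad D'=e^{v-\bar v}-1,\quad F=X-X^\circ .
\]
Then $\sR D=0$. Also $F=-XD'$ in the first case, and $F=X$ in the second. Let $\sigma=\sR F+\sR(XD)$. The fraction in \eqref{eq:u} equals
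\[
\frac{(1+X)(1+D)}{1+\sigma}=1+D+X^\circ+Z,\qquad\text{where}\quad Z=F+\frac{XD-\sigma(1+D+X)}{1+\sigma}.
\]
The left side has row average one. Consequently,
\begin{equation}\label{eq:Z}
\sR Z=0,\qquad\|Z\|_\infty\lesssim\eta,\qquad\sR|Z|^2\lesssim\sR|F|^2+\eta^2\,\sR|D|^2 .
\end{equation}
Let $w^+=w+u_{t+1}-u_t$. Since $w$ is a column function and $\sK X^\circ=0$, equation \eqref{eq:u} becomes
\[
e^{-w^+}=\sK e^{-\bar w-\xi},\qquad\xi=-\log\Big(1+\frac Z{1+D}\Big)=-Z+O(|Z||D|+|Z|^2).
\]
Define $v^+$ by $e^{-v^+}=\sK e^{-\bar v}$. In the first case, $\sK e^{v-\bar v}=e^{z_{t_0}-z_t}$. Hence, when $t+1$ lies in the same block,
\begin{equation}\label{eq:v}
v_{t+1}=v+z_t=v^++z_{t_0}.
\end{equation}

\emph{Step 3: a Lyapunov function.} Let $\Phi(w,v)=\exp(\lambda|w|^2+v^2)$. It is a convex function of $(e^{-w},e^{-v})$ when both entries lie in $\mathbb D$. Jensen's inequality gives
\begin{equation}\label{eq:K}
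\Phi(w^+,v^+)\le\sK\,\Phi(\bar w+\xi,\bar v).
\end{equation}
For the row average, apply Jensen's inequality to the exponential, and then the strong convexity of $|\log s|^2$. Since $|s|^2\ge1/2$ on $\mathbb D$,
\begin{equation}\label{eq:Rlow}
\sR\,\Phi(w,v)\ge\Phi(\bar w,\bar v)\exp\Big(\frac\lambda4\sR|D|^2+\frac14\sR|D'|^2\Big).
\end{equation}
Next write $\Phi(\bar w+\xi,\bar v)=\Phi(\bar w,\bar v)e^\Theta$, where $\Theta=\lambda(|\bar w+\xi|^2-|\bar w|^2)$. We have $|\Theta|\lesssim\lambda|Z|$, so $|\Theta|\le1$. The part of $\Theta$ that is linear in $Z$ has row average zero, because $\bar w$ is a row function and $\sR Z=0$. Using $e^\Theta\le1+\Theta+\Theta^2$, we get
\[
\sR e^\Theta\le1+O\big(\lambda\sR(|Z||D|)+\lambda^2\sR|Z|^2\big)\le1+\frac\lambda8\sR|D|^2+O(\lambda^2\sR|Z|^2).
\]
By \eqref{eq:Z} and the smallness of $\eta$, the last term is at most
\[
\frac\lambda8\sR|D|^2+\frac14\sR|D'|^2+\frac1k .
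\]
Here we used $\sR|F|^2\le\eta^2\sR|D'|^2$ in the first case, and $\sR|F|^2\le\eta^2$ in the second. Comparison with \eqref{eq:Rlow} yields
\begin{equation}\label{eq:R}
\sR\,\Phi(\bar w+\xi,\bar v)\le e^{1/k}\,\sR\,\Phi(w,v).
\end{equation}

\emph{Step 4: closing the induction.} Put $\mathcal I_t=\langle\Phi(w_t,v_t),\nu\rangle$, so that $\mathcal I_0\le e$. Integrate \eqref{eq:K} and \eqref{eq:R} against $\Pi_t$, whose column marginal is $\nu e^{z_t}$. This gives
\[
\langle\Phi(w^+,v^+),\nu\rangle\le e^{2\zeta_t+1/k}\,\mathcal I_t .
\]
In the second case, $(w_{t+1},v_{t+1})=(w^+,v^+)$. In the first case there are two corrections. Inside a block, \eqref{eq:v} multiplies $\Phi$ by at most $e^{\zeta_{t_0}}$ per step, and so by at most $e^\rho$ per block. At the start of a new block, $v$ is reset to zero and $w$ changes by at most $2\eta$, which multiplies $\Phi$ by at most $e$.

Theorem~\ref{thm:sup} gives $\sum_{t<k}\zeta_t\lesssim q$. So, as long as the induction hypothesis holds, $\log\mathcal I_t\lesssim q$, with a constant independent of $c_3$. By \eqref{eq:K}, the bound $|\Theta|\le1$, \eqref{eq:Rlow} and \eqref{eq:basic},
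\[
\max\Phi(w^+,v^+)\le e\max\sR\,\Phi(w,v)\le e^{1+2\Lambda}\mathcal I_t .
\]
Thus $\lambda\|w^+\|_\infty^2\lesssim q$. For large $c_3$ this gives $\|w^+\|_\infty\le\rho/2$. Hence $\|w_{t+1}\|_\infty\le\rho$ and $\|u_{t+1}\|_\infty\le2\rho$.
\end{proof}

\section{Sharpness of the Rates}\label{sec:lower}

The worst case is a long path with one light link. A perturbation of size $\theta$ on each of its $M$ links moves the optimal potentials by about $M\theta$. The iteration corrects the two halves of the path relative to each other only at the speed allowed by the light link.

\begin{theorem}[\textbf{Lower bounds}]\label{thm:lower}
Let $\epsilon=1$, and let $M$ be odd with $3\le M\le\sqrt k$. There are positive probability weights, a cost $\C\in\mathbb R^{M\times(M+1)}$ with $\Lambda\lesssim\log k$, and a real $h$ with $\|h\|_\infty\le1$, such that
\[
|\partial_h^2(L_k-\OT)|\gtrsim M^2/k,\qquad\|\partial_h(\Pi_k-\Pi^*)\|_1\gtrsim M^2/k .
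\]
Moreover, $|\partial_h(L_k-\OT)|\gtrsim M/k$ at the cost $\C+\theta h$ for some $\theta\in[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app}. Given $n_0\ge3$ and $k\ge9$, choose $M\asymp\min(n_0,\sqrt k)$ with $M\le n_0$. Then Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst error over all problems with $n\le n_0$ and $\Lambda=O(\log k)$. Up to powers of $\log k$, it is
\[
\frac{\min(n_0,\sqrt k)}k\quad\text{for the gradient},\qquad\min\Big(\frac{n_0^2}k,1\Big)\quad\text{for the Hessian and the Jacobian}.
\]
In particular, no number of iterations that is polynomial in $\Lambda$ and independent of the size can guarantee an accurate unrolled Hessian or Jacobian. Such a number does exist for the gradient.

\section{Application to Shuffled Regression}\label{sec:app}

In the linear model of \cite{LLTY}, the cost is $C_{ij}(\theta)=|x_i\theta-y_j^*|^2$. Suppose that, at the parameter under consideration, all points $x_i\theta$ and $y_j^*$ lie in a ball of radius $R$ in $\mathbb R^d$. Then $\Lambda\le1+4R^2/\epsilon$, and Proposition~\ref{prop:n} bounds $n$. Let primes denote derivatives in a direction $\dot\theta$ with $\max_i|x_i\dot\theta|\le1$.

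\begin{corollary}
For all such point clouds and all positive probability weights,
\[
|L_k'-\OT'|\lesssim\frac{R\Lambda^2\Gamma_k}{\sqrt k},\qquad
|L_k''-\OT''|\lesssim\frac{R^2\Lambda^2\Gamma_k^2n^2}{\epsilon k},\qquad
|\langle\C,\Pi_k-\Pi^*\rangle'|\lesssim\frac{R\Lambda^2\Gamma_kn^2}k .
\]
\end{corollary}

\begin{proof}
We have $\|\C'\|_\infty\le4R$. The matrix $\C''$ depends only on the row, so it contributes equally to $L_k''$ and $\OT''$. The first two bounds follow from Theorem~\ref{thm:main}. For the third, use the product rule, \eqref{eq:zero} and \eqref{eq:mainP}. The matrix $(\Pi_k-\Pi^*)'$ has total mass zero, so it may be paired with $\C-\min\C$, whose entries are at most $\epsilon\Lambda$.
\end{proof}

The third bound concerns the gradient of the Sinkhorn distance $\langle\C,\Pi^*\rangle$, to which Danskin's theorem does not apply. For fixed $d$ and $R$, and $\epsilon\le1$, both this gradient and the EOT Hessian reach any fixed accuracy after $\epsilon^{-d-O(1)}$ iterations, up to a constant factor. The count does not depend on the number of points, their weights, or their arrangement.

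\section{Conclusion}

We proved convergence rates for all derivatives of Sinkhorn's algorithm, and error bounds for the regularized analytical Hessian, with no assumption on the spectrum of $\Hm$. For the unrolled gradient, Hessian and Jacobian, the worst-case dependence on $n$ and $k$ is determined up to logarithms.

We do not claim that the powers of $\Lambda$ are optimal. The lower bounds use general costs and nonuniform weights, and they do not cover higher derivatives. Rounding errors are outside our analysis. These questions remain for future work, as does the extension to other regularizers and additional constraints.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

\emph{Construction.} Index the rows by $1,\dots,M$ and the columns by $0,\dots,M$. Call the entries $(i,i-1)$ and $(i,i)$ the path. Let $i_0=(M+1)/2$ and $\tau=\gamma/k$, where $\gamma$ is a small absolute constant. Give the two path entries in row $i_0$ the mass $\tau/2$, and the other path entries the mass $1/(2(M-1))$. Give each remaining entry the mass $\tau^2/M^2$. Normalize to a probability matrix $P$, with marginals $\mu,\nu$. The mass off the path is at most $\tau^2$.

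Set $\C=-\log(P/(\mu\otimes\nu))$, so that $\Lambda\lesssim\log k$. Put $h_{ii}=1/2$, $h_{i,i-1}=-1/2$, and $h=0$ elsewhere. Let $G_t(\theta)\ge0$ denote $\OT-L_t$ at the cost $\C+\theta h$. At $\theta=0$ we have $\Pi_t=\Pi^*=P$ and $G_t=0$. We claim that
\begin{equation}\label{eq:G}
G_k(\theta)\gtrsim\tau s^2\qquad\text{whenever }0\le s:=M\theta\le\gamma .
\end{equation}
The implicit constants in the proof of this claim do not depend on $\gamma$.

\emph{The iterates stay close to $P$.} Let $f^\circ(i)=\theta(\frac12-i)$ and $g^\circ(j)=\theta j$. The function $E=f^\circ+g^\circ-\theta h$ vanishes on the path and is $O(s)$ elsewhere. The row-normalized coupling obtained from $g^\circ$ is therefore within $O(s\tau^2)$ of $P$ in $\ell^1$. Since $\nu_j\gtrsim1/M$, one iteration moves $g^\circ$ by $O(sM\tau^2)\le s/k$. Nonexpansiveness gives $\|g_t-g^\circ\|_\infty\le2s$ for $t\le k$. Hence $f_t,g_t=O(s)$ and $\Pi_t=Pe^{O(s)}$.

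\emph{The two halves hardly move.} Let $A$ be either $\{j<i_0\}$ or $\{j\ge i_0\}$. By symmetry, $\nu(A)=1/2$. The matrices $\Pi_t$ and $P$ have the same row sums. So only row $i_0$ and the entries off the path can change the mass of $A$, and
\[
\Big|\sum_{j\in A}\nu_j(e^{z_t(j)}-1)\Big|\lesssim s\tau .
\]
By \eqref{eq:gain}, $\sum_t\langle e^{z_t}-1-z_t,\nu\rangle\le G_0(\theta)$. Moreover $G_0(\theta)\lesssim\theta^2$. Indeed, the feasible coupling $P$ gives $\OT\le0$, while $L_0\ge-O(\theta^2)$ because $h$ has zero row averages under $P$. Since $g_k=-\sum_{t<k}z_t$, the $\nu$-average of $g_k$ over either half is $O(ks\tau+\theta^2)=O(\gamma s)$.

The averages of $g^\circ$ over the two halves differ by at least $s/3$. Thus $\osc(g_k-g^\circ)\ge s/4$ for small $\gamma$.

\emph{The remaining dual gap.} Put $a=(f_k-f^\circ)+(g_k-g^\circ)=O(s)$. By the Cauchy--Schwarz inequality and $M^2\le k\le1/\tau$,
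\[
\frac{s^2}{16}\le\Big(\sum_{\rm path}|a|\Big)^2\le\Big(\sum_{\rm path}Pa^2\Big)\Big(\sum_{\rm path}\frac1P\Big)\lesssim\frac1\tau\sum_{\rm path}Pa^2 .
\]
On the other hand,
\[
G_k(\theta)\ge\mathcal D(f^\circ,g^\circ)-\mathcal D(f_k,g_k)=\langle e^E(e^a-1)-a,P\rangle\ge\frac14\sum_{\rm path}Pa^2-O(\tau^2s^2).
\]
This proves \eqref{eq:G} for small $\gamma$, which we now fix.

\emph{The derivatives.} Since $G_k\ge0$ and $G_k(0)=0$, we have $G_k'(0)=0$. Letting $\theta\to0$ in \eqref{eq:G} gives $G_k''(0)\gtrsim M^2/k$. The mean value theorem on $[0,\gamma/M]$ gives a point where $G_k'\gtrsim M/k$.

For the Jacobian, work at $\theta=0$. Let $\sR,\sK$ be the conditional expectations under $P$. The operator $\mathsf A=\sK\sR$ is self-adjoint on $L^2(\nu)$, with $0\le\mathsf A\le I$. Linearizing \eqref{eq:u} gives
\[
\dot g_{t+1}=\mathsf A\dot g_t+\sK(I-\sR)h,\qquad(I-\mathsf A)\dot g^*=\sK(I-\sR)h .
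\]
Hence $\dot\Pi_k-\dot\Pi^*=-P\,(I-\sR)\mathsf A^k\dot g^*$. Since $G_k=\KL(\Pi^*\|\Pi_k)$,
\[
G_k''(0)=\langle\dot g^*,(I-\mathsf A)\mathsf A^{2k}\dot g^*\rangle_{L^2(\nu)}\le\langle\dot g^*,(I-\mathsf A)\mathsf A^k\dot g^*\rangle_{L^2(\nu)}=|\langle h,\dot\Pi_k-\dot\Pi^*\rangle| .
\]
The right side is at most $\|\dot\Pi_k-\dot\Pi^*\|_1$, which completes the proof. \qed

\end{document}
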